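\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{titlesec}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sM}{\sigma_{\mathrm M}^2}
\titleformat{\section}{\normalfont\large\bfseries\centering}{\thesection.}{0.5em}{}

\title{Sharp Limits on the Efficiency Gain from a Markov Assumption for Marginal Win Odds under Independent Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient estimation of the marginal win odds allows arbitrary dependence on the event history, but it has been implemented with Markov working models. If the process is Markov and this is assumed, the efficiency bound decreases. We determine by how much, in trials with equal randomization and censoring independent of treatment, covariates and events. For death and one nonterminal event, with the same outcome distribution in both arms, the decrease is at most $4/25$ of the variance of the unadjusted inverse-probability-of-censoring weighted estimator. This holds for all baseline covariates and all finite Markov state spaces, and it is sharp. For every longer hierarchy we find the sharp fraction, which stays below $0.162$. For arbitrary treatment effects, the decrease is at most $4/9$ of the pooled null variance with one nonterminal event, again sharply, and at most $9/20$ in general. With equal outcome distributions and no covariates or auxiliary markers, the model-free efficient estimator is at least $75\%$ efficient. For the illness--death model in that setting we find its exact worst-case efficiency at every censoring level, from $229/256$ down to $3/4$. If censoring may instead depend on the history, this worst case has the order of the censoring positivity constant.
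\end{abstract}

\section{Introduction}

Trials in oncology and cardiology commonly follow each patient for several events of unequal seriousness, such as relapse and death. Win statistics rank a treated and a control patient on the most serious event first, and turn to lesser events only to break ties \citep{Buyse2010,Pocock2012}. The probability that the treated patient ranks higher, and the corresponding odds \citep{Brunner2021}, depend only on the two marginal outcome distributions. They therefore have a causal meaning in a randomized trial \citep{Mao2018}.

Much recent work aims to estimate these quantities precisely from censored data. \citet{Martinussen2025} treated a single survival time. For prioritized outcomes, \citet{Zhang2026} studied covariate adjustment and \citet{Fang2026} studied doubly robust estimation. \citet{Li2026} derived the efficiency bound for the fixed-horizon win probability when the transition intensities may depend on the whole event history, and gave an estimator that attains it under rate conditions. The semi-competing risk analyses in that paper all fit illness--death models that are Markov given the covariates. An analyst who trusts such a model enough to claim efficiency could also treat it as a restriction, and so improve on Li's bound. We ask how large that improvement can be.

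Earlier work points in two directions. For state occupation probabilities under independent censoring there is nothing to gain, because at a Markov law the Aalen--Johansen estimator has the model-free efficient influence function \citep{Mao2026}. Similarly, empirical averages over the transitions of a Markov chain are efficient \citep{Greenwood1995}. In off-policy evaluation, by contrast, the Markov and non-Markov bounds can differ by a factor exponential in the horizon \citep{Kallus2020}. \citet{Deng2026} obtained efficient influence functions for multi-state pathway effects in Markov-type submodels by projection. The win probability is not a function of the state occupation probabilities, since the rank of a survivor depends on the time of a past event. To our knowledge, no bound on its gain from a Markov assumption has been given.

In this article, we show that under independent censoring the gain is limited by universal constants. Consider a trial with equal randomization and the same outcome distribution in both arms. With one nonterminal event, the Markov assumption removes at most $16\%$ of the variance of the unadjusted inverse-probability-of-censoring weighted (IPCW) estimator, beyond what the model-free efficient estimator already removes. With any number of nonterminal events it removes less than $16.2\%$. We find the exact constant for each length of hierarchy, and a companion bound for arbitrary treatment effects. For the illness--death model at the null without covariates, we also find the worst-case relative efficiency at every censoring level, in the spirit of \citet{Hodges1956}. The reason for these limits is that the outcome is a rank. Two patients can be far apart in rank only if other patients lie between them, and this ties the size of the non-Markov part of the score to the probability available to produce it.

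Section~2 defines the estimand, and Section~3 compares the two efficiency bounds. Section~4 states the limits, Section~5 constructs the extremal trials, and Section~6 discusses their scope. The remaining proofs are in the Supplementary Material at the end of the article.

\section{Setup and Marginal Win Odds}

Let $X$ be arbitrary baseline covariates, and let treatment $A\in\{0,1\}$ be independent of $X$ with $P(A=1)=1/2$. The uncensored course of a patient up to a horizon $\tau$ is a right-continuous jump process $Z(t)$ on a finite state space, with $Z(0)$ determined by $X$.

Each state has a \emph{stage} in $\{0,1,\ldots,J+1\}$, which records the most serious event so far. Stage $0$ means no event, stages $1,\ldots,J$ are nonterminal events of increasing seriousness, and stage $J+1$ is death, which is absorbing. The stage starts at $0$ and never decreases. The state may also record lesser events or time-varying markers. If it records nothing but the stage, we call the model \emph{stage-only}. The stage-only model with $J=1$ is the illness--death model of \citet{Li2026}.

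Let $T_j$ be the time of entry into stage $j$, with $T_0=0$ and with $T_j=\infty$ if the stage is not entered by $\tau$. Let $I_j$ indicate that the stage at $\tau$ is $j$. The outcome is $Y=(j,T_j)$ when $I_j=1$. A lower final stage wins, and within a stage the later entry wins. The kernel $h(y,y')$ equals $1$, $1/2$ or $0$ when $y$ wins, ties or loses against $y'$. Writing $F_a$ for the law of $Y$ in arm $a$, the win probability is
\[
\psi=\iint h(y,y')\,dF_1(y)\,dF_0(y'),
\]
and the win odds is $\psi/(1-\psi)$. Event times will be continuous, so for $J=1$ this is Li's estimand. The delta method multiplies every variance below by the same factor. All our comparisons therefore apply equally to the win odds and its logarithm.

We also use the notation
\[
F_{aj}(t)=P(I_j=1,\ T_j\le t\mid A=a),\qquad m_j=E(I_j),\qquad S(u)=P(T_{J+1}>u).
\]
The last two quantities are pooled over the arms, and $m_0$ is the event-free probability.

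\section{Efficiency Bounds with and without the Markov Assumption}

\subsection{Observed Data and the Two Models}

Let $\mathcal F_t=\sigma\{X,A,Z(s):s\le t\}$. Each transition $e=(z,z')$ has a counting process $N_e$, an intensity $I\{Z(t-)=z\}\alpha_e(t)$ and a martingale $M_e$. We assume that transitions within a stage have bounded intensities.

The patient is observed up to a censoring time $C$. As in \citet{Li2026}, censoring is sequentially independent: $G(t)=P(C\ge t\mid\mathcal F_\tau)$ is predictable and absolutely continuous, with $G(0)=1$ and $G\ge\varepsilon$ for a constant $\varepsilon>0$. Values of $G$ after death play no role.

In the \emph{unrestricted model}, each $\alpha_e$ is an unknown predictable process. In the \emph{Markov model}, it is an unknown function of $(t,X,A)$. Throughout, the true law is Markov. We write $\sigma^2$ and $\sM$ for the efficiency bounds for $\psi$ in the two models at that law. In the illness--death model, $\sigma^2$ is the bound in Theorem~1 of \citet{Li2026}. By the convolution theorem, no estimator that is regular in the Markov model has asymptotic variance below $\sM$ \citep[Chapter~25]{vanderVaart1998}.

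\subsection{Transition Effects}

Put $h_1(y)=\int h(y,y')\,dF_0(y')$ and $h_0(y)=\int h(y',y)\,dF_1(y')$, and let $H=h_A(Y)$ be the patient's rank score. Let $\mu_a(X)=E(H\mid X,A=a)$ and $\sigma_X^2=\Var\{\mu_1(X)+\mu_0(X)\}$. The martingale representation theorem for counting processes gives
\[
H=E(H\mid\mathcal F_0)+\sum_e\int_0^\tau D_e(t)\,dM_e(t).
\]
The predictable process $D_e(t)$ is the change in the expected score if transition $e$ occurs at time $t$.

For predictable $w=(w_e)$, define
\[
\nu(w)=E\sum_e\int_0^\tau w_e(t)\,dN_e(t).
\]
This is a finite measure on transitions together with their preceding histories, and it does not involve censoring. Let $\mathcal G$ be the $\sigma$-field generated by $(e,t,X,A)$. We write $\bar w$ for the conditional mean of $w$ given $\mathcal G$ under $\nu$, and define
\[
V(u)=E\{\Var(H\mid\mathcal F_u)\},\qquad
\Gamma(u)=\nu\{(D-\bar D)^2I(t>u)\}.
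\]
Thus $V(u)$ is the variance of the score still unresolved at time $u$, and $\Gamma(u)$ is the part of it that comes from history dependence of the transition effects.

In a stage-only model we need three more functions, for $1\le j\le J$, all conditional on $(X,A)$. With $\alpha_{j\cdot}$ the total exit intensity from stage $j$, they are
\[
p_j(t)=\exp\Big\{-\int_t^\tau\alpha_{j\cdot}(s)\,ds\Big\},\qquad
r_j(t)=P(I_j=1,\ T_j\le t\mid X,A),
\]
\[
v_j(t)=\Var\{F_{1-A,j}(T_j)\mid I_j=1,\ T_j\le t,\ X,A\}.
\]
Integrals against $dp_j$ are taken over $\{r_j>0\}$, where $p_j$ is positive and continuous.

\subsection{The Efficiency Gap}

We refer to the following conditions. Each result states which of them it needs.

\begin{enumerate}
\item[(C1)] Censoring is independent of treatment, covariates and events, so that $G$ is nonrandom.
\item[(C2)] The arms have the same outcome distribution, $F_0=F_1$.
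\item[(C3)] There are no covariates, and the model is stage-only.
\end{enumerate}

Under (C1), let $W$ be the measure on $[0,\tau]$ with $W([0,t])=1/G(t)$. It has a unit atom at $0$ and mass at most $1/\varepsilon-1$ elsewhere. The next theorem is a projection calculation of the kind used by \citet{Kallus2020} and \citet{Deng2026}, and it is our starting point.

\begin{thm}\label{thm:gap}
The two efficiency bounds are
\begin{equation}\label{eq:bounds}
\sigma^2=\sigma_X^2+4\nu(D^2/G),\qquad
\sM=\sigma_X^2+4\nu(\bar D^2/\bar G).
\end{equation}
Under \textup{(C1)},
\begin{equation}\label{eq:layers}
\sigma^2=\sigma_X^2+4\int V\,dW,\qquad \sigma^2-\sM=4\int\Gamma\,dW.
\end{equation}
In a stage-only model,
\begin{equation}\label{eq:Gamma}
\Gamma(u)=\sum_{j=1}^JE\int_u^\tau r_j(t)v_j(t)\,dp_j(t).
\end{equation}
\end{thm}

\section{Sharp Limits on the Efficiency Gain}

\subsection{Arbitrary Covariates and Markers}

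Gains in precision are usually reported relative to IPCW estimation. Under (C1), define the \emph{pooled null variance}
\begin{equation}\label{eq:null}
\sigma_0^2=\frac13\int\{S(u)^3-m_0^3\}\,W(du).
\end{equation}
To interpret it, suppose that (C2) holds. The scores of the patients alive at $u$ are then midranks on an interval of length $S(u)$, with one tie of mass $m_0$. Hence
\begin{equation}\label{eq:ranks}
V(u)\le S(u)\Var(H\mid T_{J+1}>u,A)=\{S(u)^3-m_0^3\}/12.
\end{equation}
By the usual variance formula \citep{Bang2000}, $\sigma_0^2$ is therefore the asymptotic variance of the unadjusted IPCW estimator with arm-specific Kaplan--Meier weights. Without (C2), it is the variance that estimator would have if both arms followed the pooled law.

For $0\le x\le1$, put
\[
\gamma(x)=\frac{4x^3(1-x)^2(2+x)}{(1+x^2)^3},\qquad \omega(x)=\frac{(1-x)^2}{1+x^2},
\]
and define
\begin{equation}\label{eq:rec}
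c_0=0,\qquad c_J=\max_{0\le x\le1}\{\gamma(x)+c_{J-1}\,\omega(x)^3\}.
\end{equation}

\begin{thm}\label{thm:main}
Assume \textup{(C1)}. The following hold for all covariates, all finite state spaces and all censoring distributions.
\begin{enumerate}
\item[(a)] Under \textup{(C2)},
\[
\sM\ge\sigma^2-c_J\,\sigma_0^2.
\]
For each $J$ the constant $c_J$ is the best possible, even among uncensored stage-only models. Moreover, $c_1=4/25$ and $c_J\le(\sqrt7-2)/4<0.162$ for every $J$.
\item[(b)] For arbitrary $F_0$ and $F_1$ and $J=1$,
\[
\sM\ge\sigma^2-\tfrac49\,\sigma_0^2,
\]
and $4/9$ is the best possible constant. For every $J$, the inequality holds with $9/20$ in place of $4/9$.
\end{enumerate}
\end{thm}

Part (a) is the comparison that governs power against local alternatives. Neither part depends on $\varepsilon$ or on the number of states, and lengthening the hierarchy changes the constants very little. Part (a) also yields a bound when censoring depends on treatment, covariates or history, although we do not claim that this bound is sharp.

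\begin{cor}\label{cor:dep}
Assume \textup{(C2)}, and suppose that $G_0\le G\le G_0/\kappa$ for some $0<\kappa\le1$ and some $G_0$ satisfying \textup{(C1)}. With $\sigma_0^2$ computed from $G_0$,
\[
\sM\ge\sigma^2-\{1-\kappa(1-c_J)\}\,\sigma_0^2.
\]
\end{cor}

\subsection{Relative Efficiency without Covariates}

Under (C3), the gain can be compared with the efficiency bound itself. The ratio $\sM/\sigma^2$ is the efficiency, within the Markov model, of an estimator that attains $\sigma^2$. We consider it only when $\sigma^2>0$.

For $0<\varepsilon\le1$, let $\lambda(\varepsilon)$ be the root in $(0,1/4)$ of
\begin{equation}\label{eq:lambda}
\lambda\,\big\{\varepsilon+(1-\varepsilon)(1-\lambda)^{3/4}\big\}^4=\frac{27}{256}.
\end{equation}
The root exists and is unique because $\lambda$ and $\lambda(1-\lambda)^3$ both increase on $[0,1/4]$, the latter to $27/256$. We have $\lambda(1)=27/256$, and $\lambda(\varepsilon)\to1/4$ as $\varepsilon\to0$.

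\begin{thm}\label{thm:are}
Assume \textup{(C1)--(C3)}.
\begin{enumerate}
\item[(a)] For every $J$, we have $\sM/\sigma^2\ge3/4$, and $3/4$ is the best possible constant.
\item[(b)] For $J=1$, the minimum of $\sM/\sigma^2$ over all Markov laws and all censoring distributions with $G(\tau)\ge\varepsilon$ is exactly $1-\lambda(\varepsilon)$.
\end{enumerate}
\end{thm}

For $\varepsilon=1$, $0.5$, $0.25$ and $0.1$, the minimum in (b) is approximately $0.895$, $0.871$, $0.848$ and $0.821$.

\subsection{Role of the Conditions}

None of the three conditions of Theorem~\ref{thm:are} can be dropped.

\begin{thm}\label{thm:fail}
Consider the illness--death model.
\begin{enumerate}
\item[(a)] Under \textup{(C2)} and \textup{(C3)}, with history-dependent censoring subject to $G\ge\varepsilon$,
\[
\frac{229}{256}\,\varepsilon\le\inf\frac{\sM}{\sigma^2}\le\frac{4\varepsilon}{(1+\varepsilon)^2}.
\]
The upper bound holds even if the censoring hazard depends only on time and the current state.
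\item[(b)] Without censoring, $\inf\sM/\sigma^2=0$ under \textup{(C3)} alone. The infimum is also $0$ under \textup{(C2)} alone, when covariates are allowed.
\end{enumerate}
\end{thm}

Part (b) shows why Theorem~\ref{thm:main} measures the gain against $\sigma_0^2$. With $\sigma^2$ in its place, no constant below one would be valid.

\section{Extremal Examples}

All the examples are stage-only. In each of them, all entries into a nonterminal stage precede all exits from it, and the exit is independent of the entry time given $(X,A)$. Such a process is Markov, and \eqref{eq:Gamma} becomes
\begin{equation}\label{eq:sep}
\Gamma(u)=\sum_{j=1}^JE\big[r_j(\tau)\,v_j(\tau)\,\{1-p_j(u)\}\big].
\end{equation}
An event said to occur in an interval has a uniform time on that interval. When $J=1$, we call the nonterminal event relapse.

\subsection{Sharpness of Theorem~\ref{thm:main}(a)}

Take identical arms, no censoring and $\tau=J+1$. Fix $x_1,\ldots,x_J\in(0,1)$, and put
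\[
d_j=\frac{x_j}{1+x_j^2}<\frac12,\qquad \pi_j(y)=\min\{1,\ x_jd_j/y\}.
\]
Let $X_1,\ldots,X_J$ be independent covariates, with $X_j$ having density $2/\pi_j(y)$ on $[0,d_j]$. This density integrates to $d_j(x_j+1/x_j)=1$.

Everyone enters stage $1$. A patient who enters stage $j\le J$ does so at time $j-\frac12\pm X_j+\delta U_j$. Here the signs are fair, the $U_j$ are uniform on $[-1,1]$, all are independent, and $\delta>0$ is small. The patient stays in the stage with probability $\pi_j(X_j)$ and otherwise goes on to stage $j+1$. Deaths occur in $(J,J+1)$.

An entrant to stage $j$ stays with overall probability $2d_j=1-\omega(x_j)$. Stage $j$ is therefore entered with probability $\beta_j=\prod_{i<j}\omega(x_i)$. As $\delta\to0$, $F_{aj}$ converges uniformly to a function with slope $\beta_j$ on $|t-j+\frac12|\le d_j$, so $v_j(\tau)\to\beta_j^2X_j^2$. Since $\sigma_0^2=1/3$, equations \eqref{eq:layers} and \eqref{eq:sep} give
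\[
\frac{\sigma^2-\sM}{\sigma_0^2}=12\,\Gamma(0)\ \longrightarrow\
\sum_{j=1}^J24\beta_j^3\int_{x_jd_j}^{d_j}(y^2-x_jd_jy)\,dy=\sum_{j=1}^J\beta_j^3\gamma(x_j).
\]
By \eqref{eq:rec}, the supremum of the last sum is $c_J$.

\subsection{Sharpness of Theorem~\ref{thm:main}(b)}

Take $\tau=6$ and no covariates. All control patients relapse in $(2,3)$ and survive. Half of the treated patients die in $(0,1)$, a quarter relapse in $(1,2)$, and a quarter relapse in $(3,4)$. A treated patient who has relapsed dies in $(5,6)$ with probability $1/2$. Censoring lowers $G$ from $1$ to $\varepsilon$ during $(4,5)$.

For $u\le5$, the treated arm has $r_1(\tau)=v_1(\tau)=1/4$ and $p_1(u)=1/2$, while the control arm has $p_1=1$. Thus $\Gamma(u)=1/64$. Also $m_0=0$, and $S=3/4$ on $(4,5)$. It follows that
\[
\frac{\sigma^2-\sM}{\sigma_0^2}=\frac{12}{27+37\varepsilon}\longrightarrow\frac49
\qquad(\varepsilon\to0).
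\]

\subsection{Sharpness of Theorem~\ref{thm:are}}

Let $\lambda=\lambda(\varepsilon)$, and put
\begin{equation}\label{eq:pq}
q_0=(3\lambda)^{1/4},\qquad q=\Big(\frac{3\lambda}{1-\lambda}\Big)^{1/4},\qquad
\eta_0=1-\tfrac43q_0,\qquad \eta=1-\tfrac43(1-\lambda)q.
\end{equation}
Then $q_0<q<1$, and \eqref{eq:lambda} is equivalent to
\begin{equation}\label{eq:balance}
\eta_0+(1/\varepsilon-1)\eta=0.
\end{equation}

Take identical arms and $\tau=4$. Everyone relapses in $(0,1)$. Deaths occur in $(1,2)$ and $(3,4)$, in such proportions that the probability of surviving to $\tau$ is $q_0$ from time $1$ and $q$ from time $2$. Censoring lowers $G$ from $1$ to $\varepsilon$ during $(2,3)$.

Here $12V(0)=1$ and $12\Gamma(0)=q_0^3(1-q_0)$. For $u\in(2,3)$, the fraction alive is $q_0/q$. Among those alive, the score has variance $(q_0/q)^2/12$, of which the relapse time explains $q^2q_0^2/12$. Hence $12V(u)=q_0^3(q^{-3}-q)$, while $12\Gamma(u)=q_0^3(1-q)$. Consequently
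\[
12\{\Gamma(0)-\lambda V(0)\}=q_0^3\eta_0,\qquad 12\{\Gamma(u)-\lambda V(u)\}=q_0^3\eta .
\]
By \eqref{eq:layers} and \eqref{eq:balance}, $\sM/\sigma^2=1-\lambda$. Letting $\varepsilon\to0$, and leaving any further stages unused, shows that $3/4$ is sharp for every $J$.

For $\varepsilon=1$ we have $q_0=3/4$, and a simple estimator realizes the gain. In each arm, replace the joint empirical law of the relapse time and the restricted death time by the product of its marginals, and then compute $\psi$. By Hoeffding's projection, this removes from the score the interaction $\pm(I_1-q_0)\{r_1(T_1)-q_0/2\}$, whose variance is $27/256$ of the total.

\subsection{Examples for Theorem~\ref{thm:fail}}

For the upper bound in (a), take identical arms and $\tau=4$. Half of the patients relapse in $(0,1)$ and half in $(2,3)$, and all die in $(3,4)$. Censoring acts only during $(1,2)$ and only on patients who have relapsed, lowering their $G$ to $\varepsilon$. Then $D=0$ at relapses and $D=\bar D$ at deaths. At a death, $G$ equals $\varepsilon$ or $1$ with equal probability. By \eqref{eq:bounds}, $\sM/\sigma^2=4\varepsilon/(1+\varepsilon)^2$.

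For the first claim in (b), take $\tau=4$, and let all control patients relapse in $(1,2)$ and survive. A treated patient relapses in $(2,3)$ with probability $\delta$, and otherwise in $(0,1)$. Independently, the patient survives with probability $\delta$, and otherwise dies in $(3,4)$. The control score is constant, and the treated score is a product of two independent Bernoulli$(\delta)$ variables. Thus $2V(0)=\delta^2(1-\delta^2)$ and $2\Gamma(0)=\delta^2(1-\delta)^2$. The efficiency is $2\delta/(1+\delta)$, which tends to $0$ with $\delta$.

For the second claim, take identical arms, so that $\sigma_X^2=0$, and let $X$ be uniform on $\{0,\ldots,k\}$. Patients with $X=0$ follow the treated law just described. Patients with $X=i\ge1$ relapse in the $i$th of $k$ equal parts of $(1,2)$ and survive. The latter strata contribute $O(k^{-2})$ to $V(0)$ and nothing to $\Gamma(0)$. In stratum $0$, the score $h_1(Y)$ is within $1/k$ of the Bernoulli product above. The efficiency therefore tends to $2\delta/(1+\delta)$ as $k\to\infty$, and we again let $\delta\to0$.

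\section{Discussion}

Under independent censoring and near the null hypothesis, a Markov assumption can improve only modestly on the bound of \citet{Li2026}, when gains are measured on the IPCW scale. This is true however informative the covariates are and however detailed the Markov state is. In such trials there is a good case for using a Markov model only as a working model inside an augmented estimator.

The conclusion changes when censoring depends strongly on the history. By \eqref{eq:bounds}, a Markov analysis averages the probability of remaining uncensored over histories before inverting it. This is the mechanism identified by \citet{Kallus2020}, and Theorem~\ref{thm:fail}(a) shows that it can be worth a factor of order $1/\varepsilon$. Li's simulations have both dependent censoring and nonzero treatment effects, so they are covered by Theorem~\ref{thm:gap} but not by our sharp constants.

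Two constants remain undetermined. One is the exact infimum in Theorem~\ref{thm:fail}(a). The other is the best constant in Theorem~\ref{thm:main}(b) for $J\ge2$, which lies between $4/9$ and $9/20$. Our limits concern the Markov property alone. Proportional hazards, parametric and semi-Markov assumptions are different restrictions, and they may yield more.

\section*{Supplementary Material}

\subsection*{S.1\quad Proof of Theorem~\ref{thm:gap}}

\emph{The two bounds.} The observed-data likelihood has one factor for $X$, one for the transitions and one for censoring \citep[Chapters~II and~III]{Andersen1993}. Their score spaces are orthogonal, and $\psi$ does not depend on the censoring factor. In both models, the component of the canonical gradient for $X$ is $\mu_1(X)+\mu_0(X)-2\psi$, with variance $\sigma_X^2$.

Replace $\alpha_e$ by $(1+\delta w_e)\alpha_e$, with $w$ bounded. The admissible $w$ are the predictable ones in the unrestricted model and the $\mathcal G$-measurable ones in the Markov model. The score at $\delta=0$ is
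\[
s(w)=\sum_e\int_0^\tau w_e(t)I(C\ge t)\,dM_e(t),
\qquad\text{with}\quad E\{s(w)s(w')\}=\nu(Gww').
\]
The closure of these scores is the tangent space for the transitions. The derivative of $\psi$ is
\[
\sum_{a=0}^1E\Big(H\sum_e\int_0^\tau w_e\,dM_e\ \Big|\ A=a\Big)=2\nu(Dw).
\]
The transition component of the canonical gradient is therefore $s(g)$, where $g$ has the admissible measurability and satisfies $\nu(Ggw)=2\nu(Dw)$ for all admissible $w$. The solutions are $g=2D/G$ and $g=2\bar D/\bar G$, respectively. Evaluating $\nu(Gg^2)$ gives \eqref{eq:bounds}.

Under (C1), $1/\bar G=1/G=W([0,t])$. The martingale isometry gives $\nu\{D^2I(t>u)\}=V(u)$, and orthogonality gives
\begin{equation}\label{eq:pyth}
V(u)=\Gamma(u)+\nu\{\bar D^2I(t>u)\}.
\end{equation}
Fubini's theorem now gives \eqref{eq:layers}.

\emph{The structure of $D$.} For $1\le j\le J$, fix any $t_j^*\in[0,\tau]$. On $\{T_j\le\tau\}$, put
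\[
y_j=(2A-1)\{F_{1-A,j}(T_j)-F_{1-A,j}(t_j^*)\}.
\]
On $\{I_j=1\}$, the difference $H-y_j$ depends only on $A$. Hence, for a patient in stage $j$ at time $t$, the variable $H-y_jI_j$ is a function of $A$ and the path from $t$ onward. By the Markov property,
\[
E(H\mid\mathcal F_t)=y_jE(I_j\mid\mathcal F_t)+k\{t,Z(t),X,A\}
\]
for some function $k$. Throughout stage $0$, and at the instant of entry into a higher stage, $E(H\mid\mathcal F_t)$ is a function of $(t,Z(t),X,A)$ alone.

Let $D^{(j)}$ be the integrand in the martingale representation of $I_j$. Comparing jumps shows that there is a $\mathcal G$-measurable $w$ such that
\begin{equation}\label{eq:structure}
D-w=\begin{cases}
0&\text{for transitions starting in stage }0,\\
y_jD^{(j)}&\text{for transitions starting in stage }j,\quad 1\le j\le J.
\end{cases}
\end{equation}

\emph{Stage-only models.} At an exit from stage $j$, we have $D^{(j)}=-p_j(t)$. Times with $p_j(t)=0$ thus contribute nothing to $\Gamma$. Suppose that $p_j(t)>0$, and condition on $(X,A)$. By the Markov property, $T_j$ has the same law among patients making a given exit at $t$, among those in stage $j$ at $t$, and among those with $I_j=1$ and $T_j\le t$. So the conditional variance of $D$ given $\mathcal G$ is $p_j^2v_j$. Stage $j$ is occupied with probability $r_j/p_j$, and $\alpha_{j\cdot}\,dt=dp_j/p_j$. The exits therefore have measure
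\begin{equation}\label{eq:flow}
r_j\,p_j^{-2}\,dp_j .
\end{equation}
Multiplying by $p_j^2v_j$ and integrating gives \eqref{eq:Gamma}. \qed

\subsection*{S.2\quad Proof of Theorem~\ref{thm:main}}

Sharpness was shown in Sections~5.1 and~5.2. Fix $u$, and let $b_j$ be the pooled probability of being alive at $u$ and ending in a stage above $j$. Then
\[
b_{j-1}=m_j+b_j\quad(1\le j\le J),\qquad b_0^3=\{S(u)-m_0\}^3\le S(u)^3-m_0^3.
\]
By \eqref{eq:layers} and \eqref{eq:null}, the inequality with constant $c$ follows once we show that $12\Gamma(u)\le c\,b_0^3$.

\emph{Step 1: a bound involving only the outcome distributions.} Conditional means minimize squared error, and $D^{(j)}$ vanishes after the patient has left stage $j$. Thus \eqref{eq:structure} and the isometry give
\[
\Gamma(u)\le\nu\{(D-w)^2I(t>u)\}=\sum_{j=1}^J\Gamma_j,\qquad
\Gamma_j=E\{y_j^2\Var(I_j\mid\mathcal F_{u\vee T_j});\ T_j\le\tau\}.
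\]
Fix $\ell\ge0$. Let $\tilde y_j$ be $y_j$ truncated to $[-\ell,\ell]$, and put $f(y)=(|y|-\ell)_+^2$. Both $y_j$ and $\tilde y_j$ are known at time $u\vee T_j$, so
\[
y_j^2\Var(I_j\mid\mathcal F_{u\vee T_j})\le E\{(y_jI_j-\tilde y_j)^2\mid\mathcal F_{u\vee T_j}\}.
\]
The left side vanishes for patients who have died by $u$. The square on the right equals $f(y_j)$ if $I_j=1$, and it is at most $\ell^2$ if the patient moves to a higher stage. Hence
\begin{equation}\label{eq:key}
\Gamma_j\le E\{f(y_j)I_j\}+\ell^2b_j .
\end{equation}
We may choose $\ell$ separately for each $j$ and $u$.

The $F_{aj}$ are continuous, so we can choose $t_j^*$ with $F_{0j}(t_j^*)+F_{1j}(t_j^*)=m_j$. Writing $\xi_a(t)=F_{aj}(t)-F_{aj}(t_j^*)$, we have
\begin{equation}\label{eq:path}
E\{f(y_j)I_j\}=\frac12\int_0^\tau\{f(\xi_0)\,d\xi_1+f(\xi_1)\,d\xi_0\}.
\end{equation}

\emph{Step 2: equal outcome distributions.} Under (C2), $\xi_0=\xi_1$ runs from $-m_j/2$ to $m_j/2$. For $\ell\le m_j/2$, equations \eqref{eq:key} and \eqref{eq:path} give
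\begin{equation}\label{eq:nullkey}
12\Gamma_j\le(m_j-2\ell)^3+12\ell^2b_j .
\end{equation}
Choose $x_j\in[0,1]$ with $b_j=\omega(x_j)b_{j-1}$. Then $m_j=2x_jb_{j-1}/(1+x_j^2)$. With $\ell=x_jm_j/2$, the right side of \eqref{eq:nullkey} is
\[
\frac{8x_j^3(1-x_j)^3+12x_j^4(1-x_j)^2}{(1+x_j^2)^3}\,b_{j-1}^3=\gamma(x_j)\,b_{j-1}^3 .
\]
Backward induction using \eqref{eq:rec} gives $12\sum_{i\ge j}\Gamma_i\le c_{J-j+1}b_{j-1}^3$. The case $j=1$ is the required inequality.

To evaluate $c_1$, note that
\[
\frac{\gamma'(x)}{\gamma(x)}=\frac{6(1+x)(1-2x)}{x(1-x)(2+x)(1+x^2)}.
\]
Thus $c_1=\gamma(1/2)=4/25$. For the uniform bound, take $\ell=m_j/4$ in \eqref{eq:nullkey}, which gives $12\Gamma_j\le m_j^2(m_j+6b_j)/8$. For $c=(\sqrt7-2)/4$ and $m,b\ge0$,
\[
c\{(m+b)^3-b^3\}-\tfrac18m^2(m+6b)
=m\big\{(c-\tfrac18)m^2+(3c-\tfrac34)mb+3cb^2\big\}\ge0,
\]
because $c>1/8$ and the discriminant is $-3(c^2+c-3/16)=0$. Hence $12\Gamma_j\le c(b_{j-1}^3-b_j^3)$, and summing gives $12\Gamma(u)\le cb_0^3$. Since $c_J$ is the best constant, $c_J\le c$.

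\emph{Step 3: arbitrary outcome distributions.} Assume $m_j>0$, since otherwise $\Gamma_j=0$ by \eqref{eq:key} with $\ell=0$. On $[t_j^*,\tau]$, the pair $(\xi_0,\xi_1)$ increases from the origin to a point whose coordinates sum to $m_j$. Let $\beta$ be the larger coordinate. Convexity gives $f(y)\le yf(\beta)/\beta$ on $[0,\beta]$. For $\ell\le m_j$, therefore,
\[
\int_{t_j^*}^\tau\{f(\xi_0)\,d\xi_1+f(\xi_1)\,d\xi_0\}
\le\frac{f(\beta)}{\beta}\int_{t_j^*}^\tau d(\xi_0\xi_1)
=(m_j-\beta)(\beta-\ell)_+^2\le\frac4{27}(m_j-\ell)^3 .
\]
Reversing time and signs gives the same bound on $[0,t_j^*]$. Taking $\ell=2m_j/5$ in \eqref{eq:key} and \eqref{eq:path}, we obtain
\[
12\Gamma_j\le\tfrac{48}{125}\,m_j^2(m_j+5b_j).
\]
The arithmetic--geometric mean inequality gives $(2m)^2(m+5b)\le\{5(m+b)/3\}^3$. Thus $12\Gamma_j\le\frac49b_{j-1}^3$, which settles $J=1$. For general $J$,
\[
\tfrac9{20}\{(m+b)^3-b^3\}-\tfrac{48}{125}m^2(m+5b)=\tfrac3{500}\,m\,(11m^2-95mb+225b^2)\ge0,
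\]
because $95^2<4\cdot11\cdot225$. Hence $12\Gamma_j\le\frac9{20}(b_{j-1}^3-b_j^3)$, and summing completes the proof. \qed

\subsection*{S.3\quad Proof of Corollary~\ref{cor:dep}}

We have $G\ge G_0$ and $\bar G\le G_0/\kappa$. By \eqref{eq:bounds},
\[
\sigma^2-\sM\le4(1-\kappa)\,\nu(D^2/G_0)+4\kappa\,\nu\{(D-\bar D)^2/G_0\}.
\]
Neither $D$ nor $\nu$ depends on censoring. The first term is thus at most $(1-\kappa)\sigma_0^2$ by \eqref{eq:ranks}, and the second is at most $\kappa c_J\sigma_0^2$ by Theorem~\ref{thm:main}(a). \qed

\subsection*{S.4\quad Proof of Theorem~\ref{thm:are}}

Sharpness was shown in Section~5.3. Under (C2) and (C3), $\sigma_X^2=0$ and $h_0=1-h_1$. Both $V$ and $\Gamma$ are averages of their arm-specific versions. We may therefore work within one arm and take $H=E\{h(Y,Y')\mid Y\}$, where primes denote an independent patient from that arm.

Now $F_{1-A,j}=r_j$. Given $I_j=1$ and $T_j\le t$, the variable $r_j(T_j)$ is uniform on $[0,r_j(t)]$. Thus \eqref{eq:Gamma} reads
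\begin{equation}\label{eq:cubic}
12\Gamma(u)=\sum_{j=1}^J\int_u^\tau r_j^3\,dp_j .
\end{equation}

\emph{Part (a).} Write $H=\sum_{j=0}^{J+1}H_j$, where $H_j=E\{h(Y,Y')I_j'\mid Y\}$. Each $H_j$ is nondecreasing in the total preference order on $Y$. Their conditional covariances are therefore nonnegative, and
\[
V(u)\ge\sum_{j=1}^JE\{\Var(H_j\mid\mathcal F_u)\}.
\]
For a patient who has entered stage $j\in\{1,\ldots,J\}$, we have $H_j=r_j(T_j)I_j$. At an exit from that stage at time $t$, the martingale $E(H_j\mid\mathcal F_t)$ falls by $p_j(t)r_j(T_j)$. The mean square of this jump is $p_j^2r_j^2/3$. Keeping only these jumps in the isometry and using \eqref{eq:flow}, we get
\[
E\{\Var(H_j\mid\mathcal F_u)\}\ge\frac13\int_u^\tau r_j^3\,dp_j .
\]
Hence $V(u)\ge4\Gamma(u)$ for every $u$, and \eqref{eq:layers} gives (a).

\emph{Part (b).} Write $r=r_1$, $p=p_1$, $m=r(\tau)$ and $\lambda=\lambda(\varepsilon)$, and recall \eqref{eq:pq}. We may assume $m>0$. We shall show that $\eta\ge0$ and
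\begin{equation}\label{eq:two}
12\{\Gamma(0)-\lambda V(0)\}\le m^3\eta_0,\qquad
12\{\Gamma(u)-\lambda V(u)\}\le m^3\eta\quad\text{for all }u.
\end{equation}
Integrating against $W$ and using \eqref{eq:balance} then gives $\int\Gamma\,dW\le\lambda\int V\,dW$, which is the claim.

For the first inequality, let $B(t)=P(T_1\le t)$ and $B=B(\tau)$, so that $dr=p\,dB$. Both $p$ and $r$ are nondecreasing. Chebyshev's integral inequality for the measure $dr$, followed by the Cauchy--Schwarz inequality, gives
\[
\int_0^\tau3r^2p\,dr\ge m^2\int_0^\tau p\,dr=m^2\int_0^\tau p^2\,dB\ge m^4/B .
\]
Integrating \eqref{eq:cubic} by parts yields $12\Gamma(0)\le m^3(1-m/B)$. Also $12V(0)=1-m_0^3\ge B^3$, since $B\le1-m_0$. With $x=m/B$,
\[
12\{\Gamma(0)-\lambda V(0)\}\le m^3(1-x-\lambda x^{-3})\le m^3\eta_0,
\]
because $x+\lambda x^{-3}$ has minimum $4q_0/3$, attained at $x=q_0$.

For the second inequality, consider a death after relapse at time $t$. Such a death has score $P(T_2'\le t)$, and every patient alive at $t$ beats all those who have died by then. For this transition, therefore,
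\begin{align*}
-\bar D(t)&=E\{h(Y,Y')I(T_2'>t)\mid Z(t)=1\}\\
&\ge E[h(Y,Y')I\{Z'(t)=1\}\mid Z(t)=1]=\tfrac12P\{Z(t)=1\}=\frac{r(t)}{2p(t)}.
\end{align*}
The factor $1/2$ comes from the symmetry between two patients who are both in stage $1$. By \eqref{eq:pyth} and \eqref{eq:flow},
\[
12V(u)\ge12\Gamma(u)+3\int_u^\tau r^3p^{-4}\,dp .
\]
The function $1-\lambda-3\lambda x^{-4}$ is positive exactly when $x>q$. Using \eqref{eq:cubic} and $r\le m$, we conclude that
\[
12\{\Gamma(u)-\lambda V(u)\}\le\int_u^\tau r^3(1-\lambda-3\lambda p^{-4})\,dp
\le m^3\int_q^1(1-\lambda-3\lambda x^{-4})\,dx=m^3\eta .
\]
The last integral also shows that $\eta\ge0$. This proves \eqref{eq:two}. \qed

\subsection*{S.5\quad Proof of Theorem~\ref{thm:fail}}

After Section~5.4, only the lower bound in (a) remains. Since $\varepsilon\le G\le1$ and $\sigma_X^2=0$, equation \eqref{eq:bounds} gives $\sigma^2\le4\nu(D^2)/\varepsilon$ and $\sM\ge4\nu(\bar D^2)$. Theorem~\ref{thm:are}(b), applied to the same event law without censoring, gives $\nu(\bar D^2)\ge\frac{229}{256}\nu(D^2)$. Combining the three inequalities proves the bound. \qed

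\begin{thebibliography}{99}

\bibitem[Andersen et al.(1993)]{Andersen1993}
Andersen, P. K., Borgan, {\O}., Gill, R. D., and Keiding, N. (1993).
\textit{Statistical Models Based on Counting Processes}. Springer, New York.

\bibitem[Bang and Tsiatis(2000)]{Bang2000}
Bang, H. and Tsiatis, A. A. (2000).
Estimating medical costs with censored data. \textit{Biometrika}, 87, 329--343.

\bibitem[Brunner et al.(2021)]{Brunner2021}
Brunner, E., Vandemeulebroecke, M., and M\"utze, T. (2021).
Win odds: an adaptation of the win ratio to include ties. \textit{Statistics in Medicine}, 40, 3367--3384.

\bibitem[Buyse(2010)]{Buyse2010}
Buyse, M. (2010).
Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \textit{Statistics in Medicine}, 29, 3245--3257.

\bibitem[Deng et al.(2026)]{Deng2026}
Deng, Y., Wei, H., Zeng, D., Song, R., and Zhou, X.-H. (2026).
Estimating treatment effects through intermediate-event pathways with multi-state data. \textit{arXiv preprint arXiv:2608.22608}.

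\bibitem[Fang and Li(2026)]{Fang2026}
Fang, X. and Li, F. (2026).
Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. \textit{arXiv preprint arXiv:2611.05853}.

\bibitem[Greenwood and Wefelmeyer(1995)]{Greenwood1995}
Greenwood, P. E. and Wefelmeyer, W. (1995).
Efficiency of empirical estimators for Markov chains. \textit{Annals of Statistics}, 23, 132--143.

\bibitem[Hodges and Lehmann(1956)]{Hodges1956}
Hodges, J. L. and Lehmann, E. L. (1956).
The efficiency of some nonparametric competitors of the $t$-test. \textit{Annals of Mathematical Statistics}, 27, 324--335.

\bibitem[Kallus and Uehara(2020)]{Kallus2020}
Kallus, N. and Uehara, M. (2020).
Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \textit{Journal of Machine Learning Research}, 21(167), 1--63.

\bibitem[Li(2026)]{Li2026}
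Li, Z. (2026).
Semiparametric inference for marginal win odds with censored time-to-event outcomes. \textit{arXiv preprint arXiv:2611.14785}.

\bibitem[Mao(2018)]{Mao2018}
Mao, L. (2018).
On causal estimation using U-statistics. \textit{Biometrika}, 105, 215--220.

\bibitem[Mao(2026)]{Mao2026}
Mao, L. (2026).
Aalen--Johansen as an augmented IPCW estimator. \textit{arXiv preprint arXiv:2611.32026}.

\bibitem[Martinussen and Vansteelandt(2025)]{Martinussen2025}
Martinussen, T. and Vansteelandt, S. (2025).
Debiased learning of the causal net benefit with censored event time data. \textit{Biometrika}, 112, asaf051.

\bibitem[Pocock et al.(2012)]{Pocock2012}
Pocock, S. J., Ariti, C. A., Collier, T. J., and Wang, D. (2012).
The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. \textit{European Heart Journal}, 33, 176--182.

\bibitem[van der Vaart(1998)]{vanderVaart1998}
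van der Vaart, A. W. (1998).
\textit{Asymptotic Statistics}. Cambridge University Press, Cambridge.

\bibitem[Zhang et al.(2026)]{Zhang2026}
Zhang, B., Thomas, L. E., Wu, Y., Du, Y., and Wang, T. (2026).
Covariate adjustment for time-restricted marginal win statistics in randomized trials: assumption-lean inference and guaranteed efficiency gain. \textit{arXiv preprint arXiv:2611.04302}.

\end{thebibliography}
\end{document}
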